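# Barter Exchange with Friends' Permission: The Limits of Group Strategy-Proof Trade with Strangers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a barter market that grows by invitation, an agent reaches a stranger's good only through the people between them, who may prefer to block the request. We ask how much trade is possible if they must never gain by blocking. We show that every individually rational and group strategy-proof mechanism with this property has the same structure: the options that agents pass over on the way to their goods form an outerplanar graph. For independent, uniformly random preferences, this yields lower bounds on every network, and running Top Trading Cycles within layers nearly attains them. If the organizer knows the network, one layering is optimal up to a constant factor in the geometric mean of the agents' ranks. If the network is an unknown tree of depth $d$ with $n$ agents, another layering makes inviting everyone a dominant strategy and has average rank $O(d\log(1+n/d))$, while every mechanism in the class has average rank at least $d/11$.

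## 1 Introduction

Many second-hand goods change hands through group chats and personal recommendations. Someone tells her friends what she has and what she wants, and they tell their friends. The attraction of such a market is that it eventually reaches strangers, who together own far more goods than anyone's friends do.

However, the friends in the middle are traders too. Suppose that $a$ can reach $c$ only through $b$. Agent $a$ would most like $c$'s bicycle, and would otherwise take $b$'s guitar. If $b$ wants $a$'s camera, she has a reason not to pass on the request for the bicycle. She can drop this one request and still invite $c$. Hence a mechanism that only makes invitations harmless has not dealt with her.

Zheng et al. (2020) introduced barter exchange by invitation and identified this difficulty. They observed that an agent needs the permission of those whom she must pass to reach a good. Their TTC-Invitation (TTCI) mechanism therefore shows each agent only the goods of her neighbors and descendants. They left open how agents could be allowed to obtain the goods of total strangers, and named these conflicts of priority as the main obstacle.

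In this paper, we make permission a formal requirement and determine what it costs. We call a mechanism *permission compatible* if no agent gains by blocking a request that has to pass through her. We study all mechanisms that are permission compatible, individually rational, strategy-proof and non-bossy. The last two conditions together say that no group gains by misreporting its preferences. This class contains TTCI, and its members may show every good to every agent.

Our first result is a structure theorem that holds on every network and at every preference profile. Suppose that an agent passes over a good she could have had, and takes one that lies behind its owner. Then the good she passed over is a shortcut of her trading cycle, and no two such shortcuts cross (Theorem 1).

We then consider independent, uniformly random preferences. When the network is known, we determine the best geometric mean rank in the class on every network, up to an absolute constant. It is given by an explicit formula and attained by running Top Trading Cycles (TTC) within layers. The same mechanism approximately dominates the whole class at every quantile of the rank distribution. A second layered mechanism needs no knowledge of the network, and its average rank is optimal up to a logarithmic factor on every tree (Theorems 2 and 5). For instance, on a line of $n$ agents, no mechanism in the class lets the average agent choose among more than ten goods. The average rank is then at least $n/11$, whereas unrestricted TTC gives about $\ln n$.

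Permission compatibility is an additional requirement, so our lower bounds do not apply to mechanisms that only incentivize invitations. The rank bounds also use non-bossiness. Without it, we prove a limit on the number of trading cycles that a mechanism can grant (Theorem 3).

Our setting is the housing market of Shapley and Scarf (1974), where TTC is strategy-proof (Roth 1982) and non-bossy (see Pápai 2000). Invitation incentives were first studied in auctions by Li et al. (2017). Kawasaki et al. (2021) showed that in housing markets they cannot be combined with strategy-proofness, individual rationality and Pareto optimality. Yang et al. (2022) and Zhang and Tang (2023) proposed mechanisms that widen the agents' choices, and compared them by simulation. Song, Yang and Zhao (2025) studied optimality and stability restricted to groups of mutual neighbors. The impossibility results in these works rest on small examples. To our knowledge, none bounds the welfare of a whole class of mechanisms on every network.

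Incentives to relay messages have been studied in distributed mechanism design (Monderer and Tennenholtz 1999; Shneidman and Parkes 2003), in implementation on communication networks (Renou and Tomala 2012), and in auctions on social networks (Liu, Zhang and Zhao 2023). Permission compatibility applies this idea to exchange without money. Our layered mechanisms are elementary, and ordering agents by distance is common in this literature (e.g., Yang et al. 2022). Our contribution is the proof that nothing in the class does much better.

## 2 The Model

A social network is a connected undirected graph $G$ on an organizer $o$ and agents $N=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ owns a good $g_i$, which we also denote by $i$, and ranks all goods strictly. Her *list* $L_i$ contains, in order, the goods that she prefers to her own. If $\ell\in L_a$, we call $(a,\ell)$ a *request*.

The organizer invites his neighbors. Each invited agent reports a list and invites some of her neighbors. The *generated graph* consists of $o$ and the agents so reached, with an edge wherever an invitation was sent. A mechanism outputs a *matching* $\mu$, that is, a permutation of these agents, and $i$ receives the good $\mu(i)$. Agent $i$ *trades* if $\mu(i)\neq i$.

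**Definition 1** (*Individual Rationality*). A mechanism is *individually rational* (IR) if each agent receives her own good or a good on her list.

**Definition 2** (*Incentive Compatibility*). A mechanism is *strategy-proof* if, whatever the invitations and the other lists, no agent obtains a better good by misreporting her list. It is *incentive compatible* (IC) if, in addition, no agent gains by inviting only some of her neighbors.

**Definition 3** (*Non-bossiness*). A mechanism is *non-bossy* if, with the invitations fixed, a change of list that leaves the agent's own assignment unchanged leaves the matching unchanged.

Strategy-proofness and non-bossiness together are equivalent to group strategy-proofness in the preference reports (Pápai 2000).

**Definition 4** (*Permission Compatibility*). An agent $k\notin\{a,\ell\}$ is a *gatekeeper* of $(a,\ell)$ if she lies on every path between $a$ and $\ell$ in the generated graph. A mechanism is *permission compatible* (PC) if deleting $\ell$ from $L_a$ never gives a gatekeeper $k$ of $(a,\ell)$ a strictly better good according to $L_k$.

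Under IC and PC, no agent gains from any combination of misreporting, blocking and withholding invitations, since she can undo these in that order without loss.

We call a mechanism *admissible* on $G$ if it is IR, strategy-proof, non-bossy and PC when everyone invites all her neighbors. Our lower bounds use only this case, so they hold even if the organizer knows $G$.

We need the following concepts.

- Agent $j$ is a *descendant* of $i$, and $i$ is an *ancestor* of $j$, if every path from $o$ to $j$ contains $i$. Let $D_i$ be the set of descendants of $i$, including $i$. This relation orders the agents as a forest (the dominator tree without $o$).
- A *chain* is a set of agents in which one of any two is an ancestor of the other.
- The *height* of $i$ is the size of a largest chain in $D_i$. Let $w_t$ be the number of agents of height $t$, and let $d$ be the largest height. If $G$ is a tree, then $d$ is its depth.

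Let each agent of height $t>1$ select a descendant of height $t-1$. Distinct agents of equal height have disjoint sets of descendants, so nobody is selected twice. This partitions $N$ into chains $Q_1,\dots,Q_{w_1}$, which we number from longest to shortest. Exactly $w_t$ of them have at least $t$ members. Hence

$$|Q_j|=|\{t: w_t\ge j\}|,\qquad \prod_j j^{|Q_j|}=\prod_t w_t!\,. \tag{1}$$

In a *random market*, the agents' rankings of all $n$ goods are independent and uniform, and everyone acts truthfully. Let $\mathrm{rk}$ be the rank that a uniformly chosen agent gives to the good she receives, where $1$ is best. The *average rank* is $\mathbb E[\mathrm{rk}]$ and the *geometric mean rank* is $\exp\mathbb E[\ln\mathrm{rk}]$. The latter will be governed by

$$\Gamma(G)=\frac{n}{(w_1!\,w_2!\cdots w_d!)^{1/n}}.$$

For example, $\Gamma$ is $\Theta(1)$ on a complete binary tree and $\Theta(d)$ when $G$ consists of disjoint paths of $d$ agents attached to $o$. On the *line* $o-1-\cdots-n$, it equals $n$.

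## 3 TTC and TTCI with Permissions

In TTC, each remaining agent points to the first remaining good on her list, or to her own good if there is none. The agents on a cycle trade and leave, and this is repeated. The outcome does not depend on the order in which cycles are removed. TTCI runs TTC after restricting each list to the agent's neighbors and descendants. We first check that our requirement separates these two mechanisms.

**Proposition 1.** TTC is not PC. TTCI is admissible on every network.

*Proof.* On the line with three agents, let $L_1=(3,2)$ and $L_2=L_3=(1)$. TTC lets $1$ and $3$ swap. If agent $2$ blocks $(1,3)$, she receives $g_1$. Thus TTC is not PC.

With the invitations fixed, TTCI inherits IR, strategy-proofness and non-bossiness from TTC. Let $k$ be a gatekeeper of a request $(a,\ell)$ that survives the restriction. Then $\ell$ is not a neighbor of $a$, so $\ell\in D_a$. Let $W$ be the component of $G-k$ containing $\ell$. It does not contain $a$, and hence does not contain $o$. All neighbors and descendants of agents in $W$ therefore lie in $W\cup\{k\}$. So every pointing cycle that uses $(a,\ell)$ contains $k$.

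Now remove cycles that avoid $k$ for as long as possible. Every remaining agent then has a pointing path to $k$, so $k$ receives her favorite remaining available good. No removed cycle uses $(a,\ell)$, so the same cycles can be removed after this request is blocked. Hence $k$ cannot do better. ∎

The last step is the usual reason why TTC respects improvements (see Biró et al. 2024).

## 4 Impossibility Results

Fix a network $G$ and a mechanism $f$, viewed as a map from profiles of lists to matchings. In Sections 4.1 and 4.2, $f$ is admissible.

### 4.1 Shortcuts Do Not Cross

The *menu* $M_a$ is the set of goods that $a$ can obtain by some list, given the others' lists (the option set of Barberà and Peleg 1990). It contains her own good. We use four immediate facts.

- **(F1)** Agent $a$ receives the first good of her list that is in $M_a$, or her own good if there is none. This follows from IR and strategy-proofness.
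- **(F2)** Given the other lists, the matching depends on $L_a$ only through the good that $a$ receives. This is non-bossiness.
- **(F3)** If an agent trades and receives $y$, then replacing her list by $(y)$ does not change the matching. This follows from (F1) and (F2).
- **(F4)** If $x_i$ lists only $x_{i+1}$ for each $i<c$, and $x_1$ trades, then $x_c$ trades. Indeed, an agent whose good is taken must trade.

The first lemma says that taking a gatekeeper's good can only shorten an agent's trading cycle.

**Lemma 1.** Let $\mu=f(L)$ and $\ell=\mu(a)$, and let $k\in M_a$ be a gatekeeper of $(a,\ell)$. Let $\nu$ be the matching when $a$ lists only $k$. Then $\mu(x)=\nu(x)$ for every $x\ne a$ on the cycle of $\nu$ through $a$. In particular, $k$ lies on the cycle of $\mu$ through $a$.

*Proof.* Write this cycle of $\nu$ as $a\to x_1\to\cdots\to x_p\to x_{p+1}=a$, where $x_1=k$. For $c=1,\dots,p$ in turn, we show that $\mu(x_c)=x_{c+1}$ and then replace the list of $x_c$ by $(x_{c+1})$. By (F3), after each replacement the lists $(\ell)$ and $(k)$ of $a$ still produce $\mu$ and $\nu$. By (F1) and (F2), so do her lists $(\ell,k)$ and $(k,\ell)$, respectively.

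Consider step $c$. Put $x=x_c$, $y=\nu(x)$ and $z=\mu(x)$, and suppose that $y\ne z$. There are two cases.

1. *Agent $x$ prefers $y$ to $z$.* Let $x$ report $(y)$. If $a$ lists $(k)$, the matching is $\nu$ by (F3), so $k$ trades. By PC, $k$ also trades if $a$ lists $(\ell,k)$. Then $x$ trades by (F4), and so receives $y$. When $a$ lists $(\ell,k)$ and $x$ is truthful, $x$ receives only $z$. This contradicts strategy-proofness.

2. *Agent $x$ prefers $z$ to $y$.* Then $z\ne x$. Let $x$ report $(z)$. If $a$ lists $(\ell)$, the matching is $\mu$ by (F3), so $\ell$ is still in the menu of $a$. Hence, if $a$ lists $(k,\ell)$, she receives $k$ or $\ell$. If she receives $\ell$, the matching is $\mu$ by (F2), and $x$ receives $z$. If she receives $k$, then $x$ trades by (F4), and again receives $z$. When $a$ lists $(k,\ell)$ and $x$ is truthful, $x$ receives only $y$. This contradicts strategy-proofness.

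Thus $y=z$, which completes the step. ∎

In the situation of Lemma 1, we call $(a,k)$ a *shortcut*.

**Lemma 2.** Let $(a,k)$ and $(b,k')$ be shortcuts on the same cycle of $\mu=f(L)$, where $a,b,k$ are distinct and $k'\neq k$. Going once around the cycle from $a$ back to $a$, we cannot meet $b$, then $k$, and then $k'$. This includes the case $k'=a$.

*Proof.* Suppose that we do. Let $\nu$ be the matching when $a$ lists only $k$, and let $\nu'$ be the matching when $b$ lists only $k'$. By Lemma 1, the cycle of $\nu'$ through $b$ goes from $b$ to $k'$ and then follows $\mu$ back to $b$. It contains $a$ but not $k$, and $\nu'(a)=\mu(a)$.

Let $P$ consist of the agents on the cycle of $\mu$ from $k'$ up to, but not including, $a$. It is empty if $k'=a$. By Lemma 1, each agent of $P$ receives the same good in $\mu$, $\nu$ and $\nu'$. Replace her list by that good alone. By (F3), this changes none of the three matchings.

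Now put $k'$ at the top of the list of $b$, and call the resulting profile $L'$. By (F1) and (F2), $f(L')=\nu'$. We claim that $k$ is in the menu of $a$ at $L'$. Let $a$ list only $k$.

- If $b$ receives $k'$, then $k'$ trades. By (F4), $a$ trades, so she receives $k$.
- Otherwise $k'$ is not in the menu of $b$, so the new and the old list of $b$ give her the same good. By (F2), the matching is $\nu$, and $a$ receives $k$.

This proves the claim. Since $k$ is a gatekeeper of $(a,\nu'(a))$, Lemma 1 applied to $L'$ places $k$ on the cycle of $\nu'$ through $a$. This is a contradiction. ∎

Let $R_a$ be the set of goods in $M_a$ whose owners lie on every path from $a$ to $\mu(a)$, endpoints included. It consists of $a$, $\mu(a)$ and all $k$ such that $(a,k)$ is a shortcut.

**Theorem 1.** For every admissible mechanism and every profile, the bipartite graph that joins each agent $a$ to the goods in $R_a$ is outerplanar. Consequently, every nonempty set $X$ of goods satisfies

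$$\sum_{a:\,\mu(a)\in X}|R_a\cap X|\le 3|X|-2. \tag{2}$$

*Proof.* For each cycle $x_1\to x_2\to\cdots\to x_p\to x_1$ of $\mu$, place the points $g_{x_1},x_1,g_{x_2},x_2,\dots,g_{x_p},x_p$ on a separate circle in this order. The edges from $a$ to $g_a$ and to $g_{\mu(a)}$ join consecutive points. Every other edge is a shortcut, and it is a chord of one circle by Lemma 1.

Suppose that chords $a\,g_k$ and $b\,g_{k'}$ cross. After exchanging their roles if necessary, their endpoints occur in the cyclic order $a,b,g_k,g_{k'}$. Lemma 2 excludes this, so the graph is outerplanar.

The left side of (2) counts the edges of a subgraph on $2|X|$ vertices. A bipartite outerplanar graph on $v\ge2$ vertices has at most $(3v-4)/2$ edges, by Euler's formula. ∎

TTCI attains (2). On the line, let agent $1$ list only $n$, and let each other agent $i$ list only $i-1$. Then $|R_1|=n$ and $|R_i|=2$ for $i>1$.

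### 4.2 Random Markets

An agent with random preferences chooses uniformly from her menu. If her menu contains many goods from one chain, then choosing one of them usually passes over many others. Theorem 1 limits how often this can happen.

For an agent $a$ and a chain $Q$, let $Q^\uparrow(a)=\{u\in Q: a\in D_u\}$, ordered from descendants to ancestors. Let $Q^\downarrow(a)$ be the rest of $Q$, ordered from ancestors to descendants.

**Lemma 3.** In each of $Q^\uparrow(a)$ and $Q^\downarrow(a)$, an earlier member lies on every path from $a$ to a later member.

*Proof.* Take distinct $u,v\in Q$ with $v\in D_u$. Suppose that both are in $Q^\uparrow(a)$. A shortest path from $o$ to $u$ avoids $v$, so a path from $u$ to $a$ avoiding $v$ would contradict $a\in D_v$. Suppose instead that both are in $Q^\downarrow(a)$. Some path from $o$ to $a$ avoids $u$, so a path from $a$ to $v$ avoiding $u$ would contradict $v\in D_u$. ∎

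Write $m_a=|M_a|$. In a random market, $M_a$ is independent of the ranking of $a$. Given $M_a$, the good $\mu(a)$ is therefore uniform on $M_a$, and its rank $\mathrm{rk}_a$ is the minimum of a uniform $m_a$-element subset of $\{1,\dots,n\}$. Hence, for all $s>0$,

$$\mathbb E[\mathrm{rk}_a\mid M_a]=\frac{n+1}{m_a+1}\le\frac n{m_a},\qquad \Pr[\mathrm{rk}_a\le s\mid M_a]\le\frac{s\,m_a}{n}. \tag{3}$$

**Lemma 4.** Let $Q$ be a chain and $q_a=|M_a\cap Q|$. In a random market,

$$\mathbb E\sum_a\frac{q_a}{m_a}=|Q|\qquad\text{and}\qquad \mathbb E\sum_a\frac{q_a^2}{m_a}\le10|Q|.$$

*Proof.* The first sum is the expected number of agents who receive a good of $Q$, which is $|Q|$.

Suppose that $M_a$ has $q'$ goods in $Q^\uparrow(a)$ and $q''$ goods in $Q^\downarrow(a)$. If $a$ receives the $c$-th of these goods in either part, then $|R_a\cap Q|\ge c$ by Lemma 3. Given $M_a$, her expected contribution to (2) with $X=Q$ is thus at least

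$$\frac{q'(q'+1)+q''(q''+1)}{2m_a}\ge\frac{q_a^2}{4m_a}+\frac{q_a}{2m_a}.$$

Summing over $a$ and taking expectations gives $\frac14\mathbb E\sum_a q_a^2/m_a+\frac12|Q|\le3|Q|$. ∎

Choose an agent $a$ uniformly, independently of the preferences. Let $m=m_a$, and let $J$ be the index with $\mu(a)\in Q_J$. Since $\mu$ is a bijection, $\Pr[J=j]=|Q_j|/n$ under every mechanism. By (1),

$$\mathbb E\ln(n/J)=\ln\Gamma(G). \tag{4}$$

**Theorem 2.** In a random market on any network $G$, every admissible mechanism satisfies the following.

1. The average rank is at least $d/11$.
2. The average menu size $\mathbb E[m]$ is at most $10w_1$.
3. For every $x>0$, we have $\Pr[m\ge xJ]\le\sqrt{40/x}$.
4. The geometric mean rank is at least $\Gamma(G)/(40e^3)$.

*Proof.* For part 1, take a chain of size $d$. By Lemma 4, the Cauchy–Schwarz inequality and $q_a\le m_a$,

$$d^2\le\Big(\mathbb E\sum_a\frac{q_a^2(m_a+1)}{m_a^2}\Big)\Big(\mathbb E\sum_a\frac1{m_a+1}\Big)\le 11d\;\mathbb E\sum_a\frac1{m_a+1}.$$

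By (3), the average rank is $\frac{n+1}{n}\mathbb E\sum_a\frac1{m_a+1}\ge d/11$.

For part 2, let $q_{aj}=|M_a\cap Q_j|$, and let $q=q_{aJ}$ for the random agent $a$. Lemma 4 gives

$$\mathbb E[q]=\frac1n\sum_j\mathbb E\sum_a\frac{q_{aj}^2}{m_a}\le10.$$

Since $m_a^2\le w_1\sum_j q_{aj}^2$, we obtain $\mathbb E[m]\le w_1\mathbb E[q]\le10w_1$.

For part 3, let $y>0$. Markov's inequality gives $\Pr[q\ge y]\le10/y$. Given $a$ and $M_a$, at most $ym/x$ goods of $M_a$ lie in chains $Q_j$ with $j\le m/x$ and $q_{aj}<y$. As $\mu(a)$ is uniform on $M_a$, we have $\Pr[m\ge xJ,\ q<y]\le y/x$. Add the two bounds and take $y=\sqrt{10x}$.

For part 4, part 3 gives

$$\mathbb E\ln\frac mJ\le\int_0^\infty\min\{1,\sqrt{40}\,e^{-u/2}\}\,du=\ln40+2.$$

By (3), $\Pr[n/(m\cdot\mathrm{rk})\ge e^u]\le e^{-u}$, so $\mathbb E\ln\frac{n}{m\cdot\mathrm{rk}}\le1$. Adding these two bounds and using (4) gives $\ln\Gamma(G)-\mathbb E\ln\mathrm{rk}\le\ln 40+3$. ∎

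By averaging, Theorem 2 also holds for any lottery over admissible mechanisms that is drawn independently of the reports.

### 4.3 Bossy Mechanisms

Permissions restrict trade even without non-bossiness. Consider a matching $\mu$ that is one cycle through all agents. We say that $f$ *grants* $\mu$ if it outputs $\mu$ when each agent $i$ lists only $\mu(i)$. At such a profile nobody competes for any good, and TTC grants all $(n-1)!$ cycles.

**Theorem 3.** An IR, strategy-proof and PC mechanism grants at most $4^n\,n!/\prod_j|Q_j|!$ cycles through all agents. On the line, it grants at most $4^n$.

We show that a granted cycle is determined by a coarse description. On the line, this description is essentially the lattice path of a permutation used by Foata and Zeilberger (1990).

*Proof.* Give both the agent $a$ and the good $\mu(a)$ the label $(j,\uparrow)$ if $\mu(a)\in Q_j^\uparrow(a)$, and the label $(j,\downarrow)$ if $\mu(a)\in Q_j^\downarrow(a)$. Let $u_j$ be the number of goods labeled $(j,\uparrow)$. The number of possible labelings of all agents and goods is at most

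$$\sum_{(u_j)}\frac{n!}{\prod_j u_j!\,(|Q_j|-u_j)!}\prod_j\binom{|Q_j|}{u_j}=\frac{n!}{\prod_j|Q_j|!}\prod_j\binom{2|Q_j|}{|Q_j|}\le\frac{4^n\,n!}{\prod_j|Q_j|!}.$$

It remains to show that granted cycles $\mu$ and $\nu$ with the same labeling are equal. Let $B=\{a:\mu(a)\ne\nu(a)\}$. For $a\in B$, the goods $\mu(a)$ and $\nu(a)$ lie in the same ordered part of a chain. Call the earlier one *near* and the later one *far*. By Lemma 3, the owner of the near good is a gatekeeper of the request for the far good.

For $A\subseteq B$, let $L^A$ be the profile in which the agents of $A$ list (far, near), and every other agent $i$ lists only $\mu(i)$. We prove that $f(L^A)=\mu$ by induction on $|A|$. This holds for $A=\emptyset$ because $\mu$ is granted. Let $A\ne\emptyset$ and $\pi=f(L^A)$. By induction, each $a\in A$ can obtain $\mu(a)$ by listing it alone. So she trades, and she receives $\nu(a)$ only if it is her far good.

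Let $Z=\{a\in A:\pi(a)=\nu(a)\}$, and suppose that $a\in Z$. Blocking $(a,\nu(a))$ gives the profile $L^{A\setminus\{a\}}$, at which the gatekeeper $\mu(a)$ trades. By PC, she also trades in $\pi$. Her good does not go to $a$, so it goes to an agent $b\in Z$ with $\nu(b)=\mu(a)$. Both $a$ and $b$ have the label of this good. Moreover, $\nu(b)$ is strictly earlier than $\nu(a)$ in the order that this label specifies on the chain. Repeating the argument gives an infinite strictly decreasing sequence in a finite chain. Hence $Z=\emptyset$.

Thus each agent $i$ receives $\mu(i)$ or her own good. Someone trades and $\mu$ is a single cycle, so $\pi=\mu$. This completes the induction. The profile $L^B$ is symmetric in $\mu$ and $\nu$, so $\mu=f(L^B)=\nu$. ∎

## 5 The Layered TTC (LTTC) Mechanisms

Lemma 4 suggests that little is gained by offering an agent many goods from one chain. We therefore divide the agents into groups that contain at most one member of each chain.

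### 5.1 A Starter

The simplest such division uses only the invitations.

> **LTTC by Distance**
>
> 1. Put each participant in layer $t$, where $t$ is the length of a shortest sequence of invitations from $o$ to her.
> 2. Restrict each list to the goods of the agent's own layer.
> 3. Run TTC in each layer.

The starter can produce needlessly small layers. For example, if one leaf is attached to each agent of a line, then no layer has more than two members. Yet all the leaves could safely trade in one market, since none of them is a gatekeeper.

### 5.2 Layers by Height

An organizer who knows $G$ can form this larger market.

> **LTTC by Height** (for a known network $G$)
>
> 1. If some agent has not invited all her neighbors in $G$, everyone keeps her good.
> 2. Otherwise, put each agent in layer $t$, where $t$ is her height in $G$.
> 3. Restrict each list to the goods of the agent's own layer, and run TTC in each layer.

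Consider the tree with edges $\{o,1\}$, $\{1,2\}$, $\{1,3\}$, $\{3,4\}$, $\{3,5\}$ and $\{5,6\}$, and the following lists.

| Agent | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| List | empty | $(6,3)$ | $(2)$ | $(2,5)$ | $(4)$ | $(4)$ |

- The layers by distance are $\{1\},\{2,3\},\{4,5\},\{6\}$. Agents $2$ and $3$ swap, and so do $4$ and $5$.
- The layers by height are $\{2,4,6\},\{5\},\{3\},\{1\}$. The strangers $2,6,4$ trade in a cycle, and each gets her first choice.

Unrestricted TTC selects the same cycle, but agent $3$ would then block $(2,6)$ to obtain $g_2$.

## 6 Properties of LTTC

We now prove that both mechanisms have the required incentives, and compare them with the bounds of Theorem 2.

**Theorem 4.** Both LTTC mechanisms are IR, IC, non-bossy and PC on every network.

*Proof.* The layers do not depend on the lists, so IR, strategy-proofness and non-bossiness are inherited from TTC.

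Consider invitations. Under LTTC by Distance, a sequence of at most $t$ invitations from $o$ never uses an invitation sent by an agent of layer $t$. So she cannot change her own layer or its members. Under LTTC by Height, an agent who withholds an invitation keeps her good, which is no improvement by IR. Hence both mechanisms are IC.

Deleting a request $(a,\ell)$ can affect a third agent $k$ only if all three are in one layer. Then neither $a$ nor $\ell$ is a descendant of $k$, because a proper descendant has a larger distance and a smaller height. Both are thus joined to $o$ by paths that avoid $k$, so $k$ is not a gatekeeper of $(a,\ell)$. Hence both mechanisms are PC. ∎

For the welfare analysis, we use a theorem of Knuth (1996) and of Abdulkadiroğlu and Sönmez (1998). It states that, at every preference profile, TTC from a uniformly random endowment gives the same distribution over matchings as serial dictatorship in a uniformly random order.

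**Lemma 5.** In a random market under LTTC, the menu size of an agent in a layer with $w$ members is uniform on $\{1,\dots,w\}$.

*Proof.* Consider the rank of her assignment among the goods of her layer. Preferences are uniform, so its distribution is the same for every endowment. By the cited theorem, it is also the distribution under random serial dictatorship, where her menu size is uniform on $\{1,\dots,w\}$. The rank distributions produced by the different menu sizes are linearly independent, because the worst possible rank with $m$ options is exactly $w-m+1$. So the distributions of the menu size agree as well. ∎

**Theorem 5.** Consider a random market on $G$, and let $f$ be any admissible mechanism.

1. On every network, LTTC by Height has geometric mean rank at most $\Gamma(G)$, which is at most $40e^3$ times that of $f$.
2. On every network, for all $s\ge1$ and $0<\varepsilon<1$,
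$$\Pr\nolimits_{\text{LTTC by Height}}\big[\mathrm{rk}\le 40s/\varepsilon^4\big]\ \ge\ \Pr\nolimits_f[\mathrm{rk}\le s]-3\varepsilon.$$
3. On every tree, LTTC by Distance has average rank at most $(1+\frac1n)\,d\ln(1+\frac nd)$, which is at most $11(1+\frac1n)\ln(1+\frac nd)$ times that of $f$. If all agents without children have the same depth, parts 1 and 2 hold for this mechanism too.

The reason is that the variable $J$, which limits the menus of every admissible mechanism, has exactly the distribution of the menu size under LTTC by Height.

*Proof.* Let $m^*$ be the menu size of a uniformly chosen agent under LTTC by Height. By Lemma 5 and (1),

$$\Pr[m^*=j]=\frac{|\{t:w_t\ge j\}|}{n}=\frac{|Q_j|}{n}=\Pr[J=j].$$

For part 1, Jensen's inequality, (3) and (4) give $\mathbb E\ln\mathrm{rk}\le\mathbb E\ln(n/m^*)=\ln\Gamma(G)$. Now apply part 4 of Theorem 2.

For part 2, put $\tau=\varepsilon^3n/(40s)$. By (3), and by part 3 of Theorem 2 with $x=40/\varepsilon^2$,

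$$\Pr\nolimits_f[\mathrm{rk}\le s]\le\varepsilon+\Pr\nolimits_f[m\ge\varepsilon n/s]\le2\varepsilon+\Pr[J>\tau]=2\varepsilon+\Pr[m^*>\tau].$$

Given $m^*>\tau$, the expected rank under LTTC by Height is at most $n/\tau=40s/\varepsilon^3$. By Markov's inequality, the rank then exceeds $40s/\varepsilon^4$ with probability at most $\varepsilon$. This proves part 2.

For part 3, let the $d$ layers by distance have sizes $n_1,\dots,n_d$. By Lemma 5, (3) and concavity, the average rank is

$$\frac{n+1}{n}\sum_{t=1}^d\sum_{j=1}^{n_t}\frac1{j+1}\le\frac{n+1}{n}\sum_{t=1}^d\ln(1+n_t)\le\frac{n+1}{n}\,d\ln\Big(1+\frac nd\Big).$$

Now apply part 1 of Theorem 2. If all agents without children have the same depth, the layers by distance and by height coincide. ∎

The comparison of average ranks extends to every network if requests are relayed along a fixed spanning tree, so that gatekeepers are defined in that tree. Let $\Delta$ be the largest distance from $o$ in $G$. Every spanning tree has depth at least $\Delta$, so Theorem 2 applied to it gives average rank at least $\Delta/11$. LTTC by Distance is PC for a shortest-path tree, and its average rank is at most $(1+\frac1n)\Delta\ln(1+\frac n\Delta)$.

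## 7 Conclusions and Future Work

We have studied barter exchange in which a request for a stranger's good needs the permission of the agents in between. For individually rational and group strategy-proof mechanisms, this requirement forces the options that agents pass over to be non-crossing shortcuts. In uniformly random markets, it follows that showing all goods to everyone cannot do much better than TTC within layers. The best geometric mean rank on a known network is $\Theta(\Gamma(G))$. On a tree, known or not, the best average rank equals the depth up to a logarithmic factor.

Three questions remain open. First, we do not know whether the rank bounds hold for bossy mechanisms, although Theorem 3 shows that these are also restricted. Second, a logarithmic gap remains for the average rank. Third, LTTC by Height uses knowledge of the network. It would be interesting to decide whether one IC and admissible mechanism can attain geometric mean rank $O(\Gamma(G))$ on all networks while learning them only from invitations.
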